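# On the convergence of relaxed inertial projection and contraction algorithms: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give short proofs of all five convergence theorems of Tan and Qin for relaxed inertial projection and contraction algorithms. The problem, assumed solvable, is to find a zero of the sum of a monotone Lipschitz operator and a maximal monotone operator in a real Hilbert space. Under the original parameter conditions, the first two algorithms are Fejér monotone in a product space. For the first one, this follows from convexity and a projection inequality, because the relaxation turns the extrapolation into an average. Weak convergence follows, as does R-linear convergence when the sum is strongly monotone. Strong convergence of the third algorithm, under the original conditions on its anchoring parameters, comes from one inequality and needs no preliminary bound on the iterates.

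**Keywords** Monotone inclusion · Projection and contraction method · Inertial method · Fejér monotonicity · Convergence rate

**Mathematics Subject Classification (2010)** 47H05 · 47J25 · 65K15

## 1 Introduction

This paper is concerned with the convergence analysis of three splitting algorithms for the problem

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in (A+B)x^*. \tag{1.1}$$

Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone. We write $\Omega$ for the solution set and assume that it is nonempty.

A sufficiently short forward-backward step produces a hyperplane separating the current point from $\Omega$. Moving towards such a hyperplane is the principle behind the projection and contraction method of He [1] and the hybrid method of Solodov and Svaiter [2]. Gibali, Thong and Vinh [3] studied an inertial version for (1.1). Tan and Qin [4] added relaxation and a non-monotonic adaptive step size. They proved weak convergence of two algorithms [4, Theorems 3.1 and 3.2] and strong convergence of a third [4, Theorem 3.3]. They also obtained R-linear convergence of the first two when $B$ is strongly monotone and the parameters are further restricted [4, Theorems 4.1 and 4.2].

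Their weak convergence proofs follow the route opened by Alvarez and Attouch [5]. For $p\in\Omega$, one shows that an expression of the form

$$\|s_n-p\|^2-a\|s_{n-1}-p\|^2+b\|s_n-s_{n-1}\|^2 \tag{1.2}$$

decreases. A second argument bounds it from below and yields $\sum\|s_n-s_{n-1}\|^2<\infty$. A third, on second-order difference inequalities, shows that $\|s_n-p\|$ converges, and Opial's lemma [6] concludes.

The same stages appear in Alves, Eckstein, Geremia and Melo [7] for hybrid projection methods, and in Maulén, Fierro and Peypouquet [8] for quasi-nonexpansive operators. The closest general framework is that of Cortild and Peypouquet [9], which contains both types of relaxation used in [4]. It also establishes summability and the convergence of $\|s_n-p\|$ before applying Opial's lemma. For strong convergence, [4] first bounds the iterates and then uses a subsequence lemma of Saejung and Yotkaew [10].

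We simplify this analysis as follows.

(i) Under the parameter condition of [4], both the next iterate and the next extrapolated point of the first algorithm are convex combinations of the same two points. Convexity then gives Fejér monotonicity in $\mathcal H\times\mathcal H$. A change of variables gives the same property for the second algorithm. When expanded, our squared distances are positive multiples of expressions of type (1.2). Writing them as squared distances makes the second and third stages above unnecessary.

(ii) For the third algorithm, one inequality shows that a failure of convergence would produce a solution of smaller norm than the minimum-norm solution. Neither a boundedness step nor the lemma of [10] is needed.

(iii) When $A+B$ is strongly monotone, one argument gives R-linear convergence of the first two algorithms under the parameter conditions used for weak convergence. The additional restrictions of [4, Section 4] are dropped.

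Several ingredients are borrowed. The separation estimate goes back to [1, 2], and the convergence of the step sizes is in [11]. We reprove both. The parameter ranges in Theorems 3.1 and 3.2 are known from [9] and [7, 8], respectively, and [8, 9] also give linear rates for quasi-contractions. The point $z_n$ in Theorem 3.2 is a standard tool for the heavy-ball method; see [12]. In Theorem 3.3 we keep the squared residual, divided by the anchoring parameter, in the error term. We recall this device from work on split feasibility problems, such as [13].

Section 2 contains two classical lemmas with their proofs. Section 3 treats weak and strong convergence, Section 4 treats R-linear convergence, and Section 5 concludes.

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Weak cluster points are understood sequentially.

**Definition 2.1** An operator $M:\mathcal H\to2^{\mathcal H}$ is *$\nu$-strongly monotone*, with $\nu>0$, if $\langle x^*-y^*,x-y\rangle\ge\nu\|x-y\|^2$ whenever $x^*\in Mx$ and $y^*\in My$. It is *monotone* if this holds with $\nu=0$. It is *maximal monotone* if it is monotone and has no proper monotone extension.

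Apart from elementary Hilbert space facts and Banach's contraction principle, we use only the result that makes the algorithms well defined. If $B$ is maximal monotone and $\gamma>0$, then $(I+\gamma B)^{-1}$ is single-valued, everywhere defined and nonexpansive [14, Corollary 23.11].

The first lemma is Minty's characterization of the solutions.

**Lemma 2.1** *Let $A$ be monotone and $L$-Lipschitz continuous, and let $B$ be maximal monotone. Then $x\in\Omega$ if and only if*

$$\langle y^*,y-x\rangle\ge0\quad\text{whenever } y^*\in(A+B)y. \tag{2.1}$$

*In particular, $\Omega$ is closed and convex.*

*Proof* Necessity follows from monotonicity. Conversely, assume (2.1) and take $\gamma>0$ with $\gamma L<1$. The contraction $y\mapsto(I+\gamma B)^{-1}(x-\gamma Ay)$ has a fixed point $y$, which satisfies $(x-y)/\gamma\in(A+B)y$. By (2.1), $-\|x-y\|^2\ge0$. Hence $y=x$ and $0\in(A+B)x$. □

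The second is the basic fact about Fejér monotone sequences; see [6] and [14, Chapter 5].

**Lemma 2.2** *Let $D$ be a nonempty subset of a real Hilbert space. Suppose that $\|x_n-x\|$ is eventually nonincreasing for every $x\in D$, and that every weak cluster point of $\{x_n\}$ lies in $D$. Then $\{x_n\}$ converges weakly to a point of $D$.*

*Proof* The sequence is bounded, so it suffices to show that any two weak cluster points $x,y$ coincide. Since $\|x_n-x\|^2-\|x_n-y\|^2$ converges, so does $\langle x_n,y-x\rangle$. Thus $\langle x,y-x\rangle=\langle y,y-x\rangle$, that is, $x=y$. □

## 3 Weak and strong convergence

All three algorithms are studied under the following conditions.

(C1) $\Omega\neq\emptyset$.

(C2) $A$ is monotone and $L$-Lipschitz continuous with $L>0$, and $B$ is maximal monotone.

(C3) $\chi_1>0$, $\kappa\in(0,1)$, $\delta\in(0,2)$, $\varphi\in(0,1]$ and $\zeta\ge0$. Moreover $\xi_n\ge1$, $\tau_n\ge0$ and $\sum_n(\xi_n-1+\tau_n)<\infty$.

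They start from arbitrary $s_0,s_1\in\mathcal H$ and share one projection and contraction step. Given $u_n$ and $\chi_n$, it computes

$$\begin{aligned}
t_n&=(I+\chi_nB)^{-1}(u_n-\chi_nAu_n), & g_n&=u_n-t_n-\chi_n(Au_n-At_n),\\
h_n&=\frac{\langle u_n-t_n,g_n\rangle}{\|g_n\|^2}\,g_n, & q_n&=u_n-\delta h_n,
\end{aligned} \tag{3.1}$$

and

$$\chi_{n+1}=\min\left\{\frac{\kappa\|u_n-t_n\|}{\|Au_n-At_n\|},\ \xi_n\chi_n+\tau_n\right\}. \tag{3.2}$$

The quotient in (3.2) is read as $+\infty$ if $Au_n=At_n$, and we set $h_n=0$ if $g_n=0$. By the definition of $t_n$,

$$v_n:=g_n/\chi_n\in(A+B)t_n. \tag{3.3}$$

In [4] the iteration stops when $t_n=u_n$. Then $g_n=0$, so $t_n\in\Omega$ by (3.3). We let the iteration continue, so our results cover every infinite sequence generated in [4]. Throughout, we put

$$d_n:=s_n-s_{n-1},\qquad \lambda:=\varphi\delta\in(0,2).$$

**Algorithm 3.1** ([4]) For $n\ge1$, put $u_n=s_n+\zeta d_n$, perform (3.1)–(3.2), and set

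$$s_{n+1}=(1-\varphi)s_n+\varphi q_n.$$

The next lemma contains all that we need about the shared step. It does not depend on how $u_n$ is chosen.

**Lemma 3.1** *Assume (C1)–(C3), and apply (3.1)–(3.2) to any sequence $\{u_n\}$. There are $N$ and $C$ such that, for all $n\ge N$ and $p\in\Omega$,*

$$\langle u_n-p,h_n\rangle\ge\|h_n\|^2, \tag{3.4}$$

$$\|u_n-t_n\|+\|v_n\|\le C\|h_n\|. \tag{3.5}$$

*Moreover, if $u_n\rightharpoonup x$ and $h_n\to0$ along a common subsequence, then $x\in\Omega$.*

*Proof* Since $\chi_{n+1}\ge\min\{\kappa/L,\chi_n\}$, we have $\chi_n\ge\chi:=\min\{\kappa/L,\chi_1\}$. Therefore

$$\log(\chi_{n+1}/\chi_n)\le \chi_{n+1}/\chi_n-1\le b_n:=\xi_n-1+\tau_n/\chi,\qquad \textstyle\sum_n b_n<\infty.$$

Thus $\log\chi_n+\sum_{k\ge n}b_k$ is nonincreasing and bounded below. So $\log\chi_n$ converges, and $\chi_n/\chi_{n+1}\to1$.

Fix $\kappa'\in(\kappa,1)$ and put $r_n=u_n-t_n$. By (3.2), there is $N$ such that

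$$\|g_n-r_n\|\le\kappa\frac{\chi_n}{\chi_{n+1}}\|r_n\|\le\kappa'\|r_n\|\qquad(n\ge N).$$

For these $n$ we obtain $\|g_n\|\le2\|r_n\|$ and $\langle r_n,g_n\rangle\ge(1-\kappa')\|r_n\|^2$. Hence $h_n$ is a nonnegative multiple of $v_n$, and

$$\|h_n\|\ge\tfrac12(1-\kappa')\|r_n\|,\qquad \|v_n\|\le2\|r_n\|/\chi.$$

This proves (3.5). By (3.3) and monotonicity, $\langle t_n-p,h_n\rangle\ge0$. Adding $\langle r_n,h_n\rangle=\|h_n\|^2$ proves (3.4).

Along the subsequence in the last assertion, (3.5) gives $t_n\rightharpoonup x$ and $v_n\to0$. For $y^*\in(A+B)y$, passing to the limit in $\langle y^*-v_n,y-t_n\rangle\ge0$ yields (2.1). Hence $x\in\Omega$. □

Expanding the square and using (3.4), we get

$$\|u_n-\gamma h_n-p\|^2\le\|u_n-p\|^2-\gamma(2-\gamma)\|h_n\|^2\qquad(\gamma\ge0,\ n\ge N,\ p\in\Omega). \tag{3.6}$$

**Remark 3.1** For Algorithm 3.1, [4] assumes $\zeta,\varphi\in(0,1)$ and $1/\varphi-1-\varphi\zeta(1+\zeta)>0$. The left-hand side equals $(1+\varphi\zeta)(1-\varphi(1+\zeta))/\varphi$, so the inequality says exactly that $\varphi(1+\zeta)<1$. This factorization also appears in [9, Section 3.1].

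**Theorem 3.1** *Assume (C1)–(C3) and $\varphi(1+\zeta)<1$. Then the sequence $\{s_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof* Put $\mu=\varphi(1+\zeta)\in(0,1)$. Since $u_{n+1}=s_n+(1+\zeta)(s_{n+1}-s_n)$, both new points are convex combinations of $s_n$ and $q_n$:

$$s_{n+1}=(1-\varphi)s_n+\varphi q_n,\qquad u_{n+1}=(1-\mu)s_n+\mu q_n.$$

Give $\mathcal H\times\mathcal H$ the equivalent Hilbert norm whose square is $(1-\mu)\|x\|^2+\varphi\|y\|^2$. For $p\in\Omega$, the squared distance from $(s_n,u_n)$ to $(p,p)$ is

$$E_n:=(1-\mu)\|s_n-p\|^2+\varphi\|u_n-p\|^2.$$

By the convexity of $\|\cdot-p\|^2$ and then (3.6), for $n\ge N$,

$$E_{n+1}\le(1-\mu)\|s_n-p\|^2+\varphi\|q_n-p\|^2\le E_n-\varphi\delta(2-\delta)\|h_n\|^2. \tag{3.7}$$

Hence $\{s_n\}$ is bounded and $h_n\to0$. From $d_{n+1}=\varphi\zeta d_n-\lambda h_n$ we get $\limsup\|d_n\|\le\varphi\zeta\limsup\|d_n\|$. As $\varphi\zeta<1$, it follows that $d_n\to0$, and so $u_n-s_n\to0$.

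By Lemma 3.1, every weak cluster point of $(s_n,u_n)$ therefore lies in $D=\{(p,p):p\in\Omega\}$. Lemma 2.2 completes the proof. □

The second algorithm relaxes from $u_n$ rather than from $s_n$.

**Algorithm 3.2** ([4]) For $n\ge1$, put $u_n=s_n+\zeta d_n$, perform (3.1)–(3.2), and set

$$s_{n+1}=(1-\varphi)u_n+\varphi q_n=u_n-\lambda h_n.$$

For this algorithm we assume:

(C4) $\zeta<1$ and $\lambda(1-\zeta+2\zeta^2)<2(1-\zeta)^2$.

**Remark 3.2** The second inequality in (C4) is equivalent to $(2/\lambda-1)(1-\zeta)^2>\zeta(1+\zeta)$. The assumption in [4, (3.26)] is $\varphi(2/\delta-1)(1-\zeta)^2>\zeta(1+\zeta)$, with $\zeta\in(0,1)$. It implies (C4), because $2/\lambda-1\ge2/\delta-1\ge\varphi(2/\delta-1)$.

**Theorem 3.2** *Assume (C1)–(C4). Then the sequence $\{s_n\}$ of Algorithm 3.2 converges weakly to a point of $\Omega$.*

*Proof* Put $w_n=\frac{\zeta}{1-\zeta}d_n$, $z_n=s_n+w_n$ and $\eta=\frac{\lambda}{1-\zeta}$. Then $d_{n+1}=\zeta d_n-\lambda h_n=(1-\zeta)(w_n-\eta h_n)$, so

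$$z_n=u_n+\zeta w_n,\qquad z_{n+1}=z_n-\eta h_n,\qquad w_{n+1}=\zeta(w_n-\eta h_n).$$

For $p\in\Omega$, let $E_n:=\|z_n-p\|^2+\|w_n\|^2$, the squared distance from $(z_n,w_n)$ to $(p,0)$. We expand, use (3.4), and complete the square. For $n\ge N$ this gives

$$\begin{aligned}
E_n-E_{n+1}&\ge(1-\zeta^2)\|w_n\|^2+2\zeta(1+\zeta)\eta\langle w_n,h_n\rangle+\eta\big(2-\eta(1+\zeta^2)\big)\|h_n\|^2\\
&=(1-\zeta^2)\Big\|w_n+\frac{\zeta\eta}{1-\zeta}h_n\Big\|^2+\eta\Big(2-\lambda\frac{1-\zeta+2\zeta^2}{(1-\zeta)^2}\Big)\|h_n\|^2.
\end{aligned} \tag{3.8}$$

Both coefficients in the last line are positive by (C4). Since $E_n\ge0$, it follows that $h_n\to0$ and $w_n\to0$.

By Lemma 3.1, every weak cluster point of $(z_n,w_n)$ lies in $\Omega\times\{0\}$. By Lemma 2.2, $z_n$ converges weakly to a point of $\Omega$, and so does $s_n=z_n-w_n$. □

The third algorithm pulls the extrapolated point towards the origin.

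**Algorithm 3.3** ([4]) For $n\ge1$, put $\zeta_n=\min\{\zeta,\epsilon_n/\|d_n\|\}$, with $\zeta_n=\zeta$ if $d_n=0$. Put $u_n=(1-\beta_n)(s_n+\zeta_nd_n)$, perform (3.1)–(3.2), and set

$$s_{n+1}=(1-\varphi)u_n+\varphi q_n=u_n-\lambda h_n.$$

Its additional parameters satisfy:

(C5) $\beta_n\in(0,1)$, $\epsilon_n>0$, $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\epsilon_n/\beta_n\to0$.

**Theorem 3.3** *Assume (C1)–(C3) and (C5). Then the sequence $\{s_n\}$ of Algorithm 3.3 converges strongly to $p=P_\Omega(0)$, the point of least norm in $\Omega$.*

*Proof* The point $p$ exists because $\Omega$ is closed and convex. Write $u_n=(1-\beta_n)s_n+\beta_ne_n$, where $\|e_n\|\le\epsilon_n/\beta_n\to0$. Then

$$\|u_n-p\|^2=(1-\beta_n)\|s_n-p\|^2+\beta_n\|e_n-p\|^2-\beta_n(1-\beta_n)\|s_n-e_n\|^2.$$

Also $u_n-e_n=(1-\beta_n)(s_n-e_n)$, so $\|u_n-e_n\|^2\le(1-\beta_n)\|s_n-e_n\|^2$. Together with (3.6), this gives, for $n\ge N$,

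$$\|s_{n+1}-p\|^2\le(1-\beta_n)\|s_n-p\|^2+\beta_n\sigma_n, \tag{3.9}$$

where

$$\sigma_n:=\|e_n-p\|^2-\|u_n-e_n\|^2-\lambda(2-\lambda)\frac{\|h_n\|^2}{\beta_n}.$$

Fix $\alpha>0$, and suppose that $\sigma_n>\alpha$ for infinitely many $n$. Along these indices,

$$\|u_n-e_n\|^2+\lambda(2-\lambda)\frac{\|h_n\|^2}{\beta_n}\le\|p\|^2-\alpha+o(1).$$

So along them $h_n\to0$, and $u_n$ has a weak cluster point $x$ with $\|x\|^2\le\|p\|^2-\alpha$. By Lemma 3.1, $x\in\Omega$. This contradicts the choice of $p$.

Hence $\sigma_n\le\alpha$ from some index $m\ge N$ onwards, and induction in (3.9) gives

$$\|s_{n+1}-p\|^2\le\alpha+\|s_m-p\|^2\prod_{k=m}^n(1-\beta_k)\qquad(n\ge m).$$

The product tends to zero because $\sum_k\beta_k=\infty$. Since $\alpha$ is arbitrary, $s_n\to p$. □

## 4 *R*-linear convergence

Under strong monotonicity, $h_n$ controls the distance to the solution. The inequalities already proved then give a linear rate.

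**Definition 4.1** We say that $s_n\to p$ *R-linearly* if $\|s_n-p\|=O(\rho^n)$ for some $\rho\in(0,1)$.

**Theorem 4.1** *Let $\{s_n\}$ be generated by Algorithm 3.1 under the hypotheses of Theorem 3.1, or by Algorithm 3.2 under those of Theorem 3.2. Suppose that $A+B$ is $\nu$-strongly monotone, as it is when $B$ is. Then $\{s_n\}$ converges R-linearly to the unique point $p$ of $\Omega$.*

*Proof* Let $n\ge N$. By (3.3), $\nu\|t_n-p\|^2\le\langle v_n,t_n-p\rangle$, so $\|t_n-p\|\le\|v_n\|/\nu$. By (3.5),

$$\|u_n-p\|\le C(1+1/\nu)\|h_n\|. \tag{4.1}$$

Let $E_n$ be as in the proof of the corresponding theorem. By (3.7) or (3.8), $E_{n+1}\le E_n-c\|h_n\|^2$ for some $c>0$. Moreover $d_{n+1}=ad_n-\lambda h_n$, with $a=\varphi\zeta$ or $a=\zeta$, respectively. In both cases $a\in[0,1)$, and convexity gives

$$\|d_{n+1}\|^2\le a\|d_n\|^2+\frac{\lambda^2}{1-a}\|h_n\|^2.$$

Put $\omega=c(1-a)/(2\lambda^2)$ and $F_n=E_n+\omega\|d_n\|^2$. Then

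$$F_n-F_{n+1}\ge\frac c2\|h_n\|^2+\omega(1-a)\|d_n\|^2. \tag{4.2}$$

Each vector whose squared norm occurs in $F_n$ is a fixed linear combination of $u_n-p$ and $d_n$. So (4.1) and (4.2) provide a constant $K>1$ such that $F_n\le K(F_n-F_{n+1})$, that is,

$$F_{n+1}\le(1-1/K)F_n\qquad(n\ge N).$$

Finally, $\|s_n-p\|^2$ is at most $F_n/(1-\mu)$ for Algorithm 3.1 and at most $2F_n$ for Algorithm 3.2. □

**Remark 4.1** By Remarks 3.1 and 3.2, Theorem 4.1 contains both linear convergence theorems of [4].

(i) For Algorithm 3.1, it does not need $\varphi\le1/2$ or the bound [4, (4.1)] on $\zeta$.

(ii) For Algorithm 3.2, it does not need $\delta\ge1$, $\varphi\ge2/\delta-1$, or the bound [4, (4.10)] on $\zeta$.

(iii) Condition (C2)′ of [4] does not mention maximality of $B$. The proof above, including (3.4)–(3.8), uses maximality only to ensure that the points $t_n$ exist. It therefore applies under (C2)′ whenever the iterates are defined.

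## 5 Conclusions

The five convergence theorems of [4] follow, under their original hypotheses or weaker ones, from one lemma on the projection and contraction step and one inequality for each algorithm. Inequalities (3.7) and (3.8) express Fejér monotonicity in a product space. They give weak convergence, and R-linear convergence when $A+B$ is strongly monotone. Inequality (3.9) gives strong convergence to the minimum-norm solution. The product-space arguments use the fact that $\zeta$ and $\varphi$ are constant, as they are in [4]. We have not treated the variable parameters allowed in [7–9].
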